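# BINOMIAL AND MULTINOMIAL MIXTURES: THE SAMPLE SIZE AT WHICH THE FIT BECOMES EXACT

Claude

*Autonomous unpublished manuscript*

How large must a sample from a binomial mixture be before its histogram is itself such a mixture, so that maximum likelihood no longer singles out one mixing distribution? We answer this for a fixed mixing distribution $G$, as the number of trials $n$ and the sample size $N$ tend to infinity. The support of $G$ determines a constant $\rho$, which is at least 4 unless every component of the mixture is degenerate. The probability of an exact fit tends to zero if $\limsup N^{1/n}<\rho$. It tends to one if $\liminf N^{1/n}>\rho$ and $G$ satisfies a Bernstein–Markov inequality. Both statements hold for multinomial mixtures. For binomial mixtures whose mixing distribution is supported by an interval, with density positive almost everywhere on it, we also find the limit law across the transition.

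*Key words and phrases.* Binomial, multinomial, mixture, identifiability, moment space, Green function, orthogonal polynomials.

**1. Introduction.** A mixture of binomial distributions with $n$ trials records only $n$ moments of its mixing distribution, yet the maximum likelihood estimate of that distribution is commonly found to be unique. Wood [19] gave a geometric account of this. Let $h_p$ be the binomial mass function, let

$$f=\int_0^1 h_p\,dG(p),$$

and let $\hat f$ be the histogram of $N$ independent observations from $f$. The mixtures fill the convex hull $\mathrm{co}B_n$ of the curve $B_n=\{h_p\}$. If $\hat f$ is outside this model space, the estimate of $G$ is unique. If $\hat f$ is in its interior, infinitely many mixing distributions fit the data exactly. In Section 7 of [19], Wood asked for the probability

$$\Pi(n,N)=\Pr(\hat f\in \mathrm{co}B_n).$$

From the volume of the model space [18] and a simulation, he concluded that it is small at ordinary sample sizes once $n$ reaches about ten.

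We determine the behavior of $\Pi(n,N)$ for fixed $G$ as $n,N\to\infty$. It is governed by a number $\rho$ which depends only on the support $S$ of $G$. When $S$ is a finite union of nondegenerate intervals, with Green function $g_S$ having its pole at infinity,

$$\log\rho=\sup_{z\in\mathbf C,\ p\in S\cap(0,1)}\left\{2g_S(z)-\log\left(1+\frac{|z-p|^2}{p(1-p)}\right)\right\}.\tag{1}$$

Thus the growth of polynomials away from the support is set against a $\chi^2$ distance to a complex success probability. An interval of length $\ell$ centered at $1/2$ has $\rho=4/\ell^2$.

For every $G$ we show that $\Pi\to0$ if $\limsup N^{1/n}<\rho$ (Theorem 1). For $G$ satisfying a Bernstein–Markov inequality we show that $\Pi\to1$ if $\liminf N^{1/n}>\rho$ (Theorem 2). Both theorems hold for any fixed number of categories.

In the binomial case, when $S$ is an interval and $G'>0$ almost everywhere on it, we find $\Pi$ to within $o(1)$ (Theorem 3). For uniform $G$ the result is

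$$\Pi(n,N)=2\Phi\left(\sqrt{N/N^*}\right)-1+o(1),\qquad N^*=\frac{4^{n+1}}{\pi^{3/2}\sqrt n},$$

where $\Phi$ is the standard normal distribution function. With $d+1\ge3$ categories and $G$ comparable to the Jeffreys distribution, the transition lies within a factor of order $\log n$ of $4^nn^{d-3/2}$ (Theorem 4).

The estimation problem goes back to Lord's work on test scores [8]. Lindsay developed its convex geometry [5] and the use of estimated moment matrices [6], and Lindsay and Roeder [7] treated uniqueness of the estimate. Later authors have cited Wood's conclusion as an empirical finding [17, 20].

Recent work has concentrated on rates for estimating $G$ [4, 16, 17]. The closest to ours is that of Tian, Kong and Valiant [16] and of Vinayak, Kong, Valiant and Kakade [17], whose error bounds contain a term of order $2^n/\sqrt N$, up to powers of $n$. Bounds of that kind readily show that $4^{n+o(n)}$ observations suffice for an exact fit when $G'$ is bounded below on $[0,1]$. We know of no earlier matching lower bound, formula for general supports or limit law. Passing to complex parameter values, as we shall do, is a familiar device in population recovery [9].

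Our starting point is that the second moment of the unbiased estimator of a polynomial is an integral of that polynomial's squared modulus over complex parameters. Under the conditions of Theorem 3 the relevant integrals concentrate at one point $z^*$ outside $[0,1]$. Sampling error then acts like an extra atom of $G$, placed at the impossible success probability $z^*$ and given a normally distributed weight.

Section 2 sets out the geometry and evaluates $\rho$. Sections 3 and 4 treat samples below and above the threshold. The limit law is proved in Section 5 and compared with Wood's simulation in Section 6. Section 7 concerns several categories, and Section 8 concludes.

**2. The geometric setting.** Fix $d\ge1$ and a distribution $G$ with support $S$ in the simplex $\Delta$ of probability vectors $p=(p_0,\dots,p_d)$. A *cell* is a vector $x$ of $d+1$ nonnegative integers with sum $n$, and there are $D=\binom{n+d}{d}$ cells. Put $h_p(x)=\binom nx p^x$, and define $f,\hat f,B_n$ and $\Pi$ as before. When $d=1$ we identify $(p,1-p)$ with $p$.

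Throughout, $n\to\infty$ and $N=N(n)\to\infty$. The positive constants $c,C$ depend on neither, and may change from line to line. In proving a limit we pass freely to subsequences. The Chebyshev polynomial of degree $k$ is $T_k$.

Let $H_n$ be the space of real forms of degree $n$ in $w=(w_0,\dots,w_d)$. Restriction to $\Delta$ identifies it with the polynomials of degree at most $n$ there. We write

$$u=w_0,\qquad v=w_1+\dots+w_d.$$

Each $P\in H_n$ is uniquely $P(w)=\sum_x b_P(x)\binom nx w^x$, and $b_P$ is the unbiased estimator of $P(p)$. Set

$$L(P)=\int P\,dG,\qquad \hat L(P)=\sum_x b_P(x)\hat f(x),\qquad \|P\|^2=\sum_x b_P(x)^2f(x).$$

Then $\hat L(P)$ has mean $L(P)$ and variance $(\|P\|^2-L(P)^2)/N$. By the separation theorem,

$$\hat f\in\mathrm{co}B_n\iff \hat L(P)\ge0\text{ for every }P\in H_n\text{ which is nonnegative on }\Delta.\tag{2}$$

For $\zeta\in\mathbf C^{d+1}$ write $\sqrt p\,\zeta=(\sqrt{p_i}\,\zeta_i)_i$, and let

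$$\Omega=\{\sqrt p\,\zeta:\ p\in S,\ |\zeta|\le1\}.$$

This compact set contains $S$, and its points satisfy $\sum|w_i|\le1$. Let $\sigma$ be the uniform distribution on the sphere $|\zeta|=1$.

LEMMA 1. *For $P\in H_n$ put $M_P(p)=\max_{|\zeta|=1}|P(\sqrt p\,\zeta)|$. Then*

$$\int M_P^2\,dG\le\|P\|^2=D\iint|P(\sqrt p\,\zeta)|^2\,d\sigma(\zeta)\,dG(p)\le D\int M_P^2\,dG.\tag{3}$$

*Moreover, for each fixed $w\in\Omega$ we have $|P(w)|\le e^{o(n)}\|P\|$, uniformly in $P$.*

PROOF. The monomials $\zeta^x$ are orthogonal in $L^2(\sigma)$, with squared norms $1/(D\binom nx)$ ([12], Section 1.4). Hence

$$D\int|P(\sqrt p\,\zeta)|^2d\sigma=\sum_x b_P(x)^2h_p(x).$$

The right side is at least $M_P(p)^2$, by the Cauchy–Schwarz inequality. Integration gives (3).

For $p\in S$ and $0<t<1$, the set $U=\{p'\in\Delta:p_i'\ge tp_i\text{ for all }i\}$ is a neighborhood of $p$. So $G(U)>0$ and $f\ge G(U)t^nh_p$. Thus $\|P\|^2\ge G(U)t^nM_P(p)^2$, and $t$ may be taken arbitrarily close to 1. □

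We define the *threshold constant* by

$$\rho=\sup\left\{|P(w)|^{2/m}:\ m\ge1,\ P\in H_m,\ \max_S|P|\le1,\ w\in\Omega\right\}\in[1,\infty].$$

It is the squared supremum over $\Omega$ of Siciak's homogeneous extremal function of $S$ [13].

We call $G$ *regular* if it satisfies the Bernstein–Markov inequality

$$\max_S|P|\le e^{o(n)}\int|P|\,dG\quad\text{uniformly for }P\in H_n.\tag{4}$$

This is equivalent to the usual $L^2$ version, since $\int P^2dG\le\max_S|P|\int|P|\,dG$. By Markov's inequality for derivatives, (4) holds if $S$ is a finite union of $d$-dimensional convex bodies and $G$ dominates a positive multiple of Lebesgue measure on $S$. It also holds if $d=1$, $S$ is a nondegenerate interval and $G'>0$ almost everywhere on $S$ ([14], Theorems 3.2.3 and 4.1.1).

Suppose that $d=1$ and $S$ is a finite union of nondegenerate intervals, with equilibrium measure $\omega$. Put $z(w)=u/(u+v)$, a point of the Riemann sphere, and

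$$V(u,v)=\int\log|(1-s)u-sv|\,d\omega(s)-\log\mathrm{cap}(S).$$

Then $e^V$ is continuous, and $V=g_S(z)+\log|u+v|$ where $u+v\neq0$. The Bernstein–Walsh lemma states that

$$|P(w)|\le e^{mV(w)}\max_S|P|,\qquad P\in H_m.\tag{5}$$

Fekete polynomials show that the rate $V(w)$ cannot be lowered ([11], Theorem 5.5.7).

PROPOSITION 1. (i) *If $S$ contains a point other than a vertex of $\Delta$, then $\rho\ge4$. If $S=\Delta$, then $\rho=4$.*

(ii) *If $d=1$ and $S$ is a finite union of nondegenerate intervals, then $\rho=\max_\Omega e^{2V}$, and* (1) *holds.*

(iii) *If $d=1$ and $S=[a,b]$ with $a<b$, the maximizers in* (ii) *are the unimodular multiples of one point $w^*=(\alpha,-\beta)$, with $\alpha,\beta>0$. In particular, $z^*=z(w^*)$ is real or infinite, and lies outside $[0,1]$. If $a+b=1$, then $z^*=\infty$ and $\rho=4/(b-a)^2$.*

PROOF. (i) Label the categories so that $\theta=\max_Sp_0(1-p_0)$ is positive, and let $p$ attain this maximum. The form

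$$(u+v)^{2m}\,T_m\!\left(\frac{2uv}{\theta(u+v)^2}-1\right)\in H_{2m}$$

is bounded by 1 on $S$. Take $\zeta_0=\sqrt{1-p_0}$ and $\zeta_i=-\sqrt{p_0p_i/(1-p_0)}$ for $i\ge1$. Then $|\zeta|=1$, and $u=-v=\sqrt\theta$ at $\sqrt p\,\zeta$. The form has modulus $4^m/2$ there, so $\rho\ge4$.

Now let $P\in H_m$ be bounded by 1 on $\Delta$, and let $w\in\Omega$. Write $w_i=y_i^2$, so that $|y|\le1$. The form $F(y)=P(y_0^2,\dots,y_d^2)$ is bounded by 1 on the real unit sphere. After multiplication by a unimodular scalar, $y=\alpha e+i\beta e'$, where $e,e'$ are real and orthonormal and $\alpha,\beta\ge0$.

As a form in the variables $s+it$ and $s-it$, the function $F(se+te')$ is bounded by 1 on the unit torus, and hence on the bidisc. Therefore $|P(w)|\le(\alpha+\beta)^{2m}\le2^m$, and $\rho\le4$.

(ii) The first assertion is (5) together with its sharpness. If $w=\sqrt p\,\zeta$ with $|\zeta|=1$, $0<p<1$ and $u+v\ne0$, then

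$$|u+v|^{-2}=\frac{|z|^2}{p}+\frac{|1-z|^2}{1-p}=1+\frac{|z-p|^2}{p(1-p)}.$$

Formula (1) follows by continuity.

(iii) We have $V(u,v)\le V(|u|,-|v|)$, with equality only if $u\bar v$ is real and nonpositive. Membership of $\Omega$ depends only on the moduli $(\alpha,\beta)=(|u|,|v|)$. It requires that $\alpha^2/p+\beta^2/(1-p)\le1$ for some $p\in[a,b]$, with $0/0=0$. These pairs form a compact convex set, because $\alpha^2/p$ is jointly convex. The function $V(\alpha,-\beta)$ is strictly concave, so it has exactly one maximizer there.

If $\beta=0$ at the maximizer, then $\alpha=\sqrt b$. For $b=1$ this gives $V=g_S(1)=0$, contrary to (i). For $b<1$, move along the ellipse belonging to $p=b$. This increases $\beta$ to first order and decreases $\alpha$ only to second order, so it increases $V$. Hence $\beta>0$, and likewise $\alpha>0$.

If $a+b=1$, symmetry forces $\alpha=\beta=1/2$. Since $\mathrm{cap}(S)=(b-a)/4$, the value of $\rho$ follows. □

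**3. Below the threshold: the identifiable case.** Here no assumption on the mixing distribution is needed.

THEOREM 1. *Let $G$ be any distribution on $\Delta$. If $N\to\infty$ and $\limsup N^{1/n}<\rho$, then $\Pi(n,N)\to0$.*

There are two obstacles. Some cells may be too thinly populated for a normal approximation. Also, a single form of large variance in (2) cannot be expected to bring the probability below $1/2$, since its error may have the harmless sign. We take these in turn.

LEMMA 2. *Suppose that $N\to\infty$ and that, for some $\varepsilon>0$ and each $n$, there is a cell $x$ with two coordinates at least $\varepsilon n$ and with $0<Nf(x)\le C$. Then $\Pi(n,N)\to0$.*

PROOF. We may assume that the two coordinates are $x_0$ and $x_1$, that $x_1/x_0\to\theta\in(0,\infty)$, and that $I=\{i:x_i>0\}$ does not depend on $n$. Since $f(x)>0$, there is $\beta>0$ such that $G$ charges $\{p:p_i\ge\beta\text{ for }i\in I\}$.

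For integers $|j|<\varepsilon n$ put

$$x(j)=x+j(1,-1,0,\dots,0),\qquad \mu_j=\int p^{x(j)}dG.$$

The sequence $\mu_j$ is log-convex and lies in $[c\beta^n,1]$, so $\mu_j\le C^{|j|}\mu_0$. Also $\binom n{x(j)}/\binom nx\to\theta^j$ for fixed $j$. Along a diagonal subsequence, therefore, the counts $N\hat f(x(j))$ converge jointly in law to independent Poisson variables $Y_j$, $j\in\mathbf Z$, with means at most $C^{1+|j|}$. By the Borel–Cantelli lemma, $Y_j$ almost surely grows at most exponentially.

With probability tending to one, some observation is positive in all the coordinates in $I$. If also $\hat f=\int h_p\,d\hat G$, then $\hat G$ charges $\{p^x>0\}$, and

$$\hat f(x(j))\Big/\binom n{x(j)}=\int_{p^x>0}(p_0/p_1)^jp^x\,d\hat G.$$

The counts are then all at least 1, and the Hankel matrices of the displayed sequence are positive semidefinite. These conditions are closed. Consequently $\limsup\Pi$ is at most the probability of the event

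$$A=\{Y_j\ge1\text{ for all }j,\ \text{ and }[Y_{i+j}]_{|i|,|j|\le J}\succeq0\text{ for all }J\}.$$

On $A$, Hamburger's theorem gives for each $J\ge0$ a measure $\nu_J$ on the line with moments $(Y_{j-2J})_{j\ge0}$. The exponential bound makes it compactly supported and unique. Thus $\nu_J=t^2\nu_{J+1}$ has no atom at zero, and $\nu_J=t^{-2J}\nu_0$.

It follows that, given $(Y_j)_{j\ge0}$, at most one sequence $(Y_j)_{j<0}$ is compatible with $A$. A Poisson variable takes any specified positive value with probability at most $1/e$. By independence, $\Pr(A)=0$. □

LEMMA 3. *Let $1<r<\rho$. After relabeling the categories, there are $\varepsilon>0$ and, for all large $n$, forms $P,R\in H_n$ such that*:

(i) $|R|\le P$ *on $\Delta$, and $P\le1$ on $S$*;

(ii) $b_R(x)=0$ *unless* $\varepsilon n\le x_0\le(1-\varepsilon)n$;

(iii) $\|P\|^2\ge r^n$ *and* $\|R\|/\|P\|\to\infty$.

PROOF. Choose $A\in H_m$, bounded by 1 on $S$, and $w^\circ=\sqrt{p^\circ}\,\zeta^\circ\in\Omega$ with $|A(w^\circ)|^{2/m}>r$. Replacing $A$ by its square, we may assume that $A\ge0$ on $\Delta$. Since $r>1$, the point $p^\circ$ is not a vertex, so we may suppose that $0<p_0^\circ<1$. A small change in $\zeta^\circ$ ensures that $uv(u+v)\neq0$ at $w^\circ$.

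For $0<\varepsilon<1/3$ put $k=\lceil\varepsilon n\rceil$, and write $n-3k=jm+l$ with $0\le l<m$. Define

$$P=A^j(uv)^k(u+v)^{k+l},\qquad R=P\cdot T_k\!\left(\frac{u-v}{u+v}\right).$$

Both belong to $H_n$, and (i) and (ii) hold. Fix $\varepsilon$ so small that $\lim|P(w^\circ)|^{2/n}>r$. Lemma 1 then gives $\|P\|^2\ge r^n$ for large $n$.

To compare the norms, take any $p$ with $M_P(p)\ge1$, and let $w=\sqrt p\,\zeta$, $|\zeta|=1$, attain this maximum. At $w$ we have $|u|+|v|\le1$ and $1\le|P|\le C^n|uv|^{\varepsilon n}$. Hence $|uv|\ge\delta$, where $\delta\in(0,1]$ is independent of $p$ and $n$.

For complex $|\tau|\le1$, let $w_\tau$ and $\zeta_\tau$ be obtained by multiplying the zeroth coordinate by $e^\tau$. When $ue^\tau+v\ne0$, write

$$\frac{ue^\tau-v}{ue^\tau+v}=\cosh(\gamma+i\psi),\qquad\gamma\ge0.$$

Then $\cosh\gamma=(|ue^\tau|+|v|)/|ue^\tau+v|$. With $\phi=\arg(u/v)$ and $s(\tau)=|\sin\frac12(\phi+\operatorname{Im}\tau)|$, this gives

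$$\gamma\ge\tanh\gamma=\frac{2|ue^\tau v|^{1/2}}{|ue^\tau|+|v|}\,s(\tau)\ge\sqrt\delta\,s(\tau).$$

Now $|T_k(\cosh(\gamma+i\psi))|\ge\sinh k\gamma$, and $e^{k\gamma}\le3\max(1,\sinh k\gamma)$. Therefore

$$|P(w_\tau)|\,e^{k\sqrt\delta\,s(\tau)}\le3|\zeta_\tau|^n\max\{M_P(p),M_R(p)\}.\tag{6}$$

This also holds when $ue^\tau+v=0$, since the left side then vanishes.

Take logarithms in (6) and average over the circle $|\tau|=t\le1$. We use three estimates.

1. By subharmonicity, the mean of $\log|P(w_\tau)|$ is at least $\log M_P(p)$.
2. Since $s(\tau)+s(-\tau)\ge|\sin\operatorname{Im}\tau|$, the mean of $s(\tau)$ is at least $t/4$.
3. With $\alpha=|\zeta_0|^2$, Hoeffding's lemma gives
$$\log|\zeta_\tau|^2=\log(1-\alpha+\alpha e^{2\operatorname{Re}\tau})\le2\alpha\operatorname{Re}\tau+\tfrac12(\operatorname{Re}\tau)^2.$$
So the mean of $\log|\zeta_\tau|$ is at most $t^2/8$.

The choice $t=\varepsilon\sqrt\delta$ yields

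$$\max\{M_P(p),M_R(p)\}\ge\tfrac13e^{n\varepsilon^2\delta/8}M_P(p).$$

For large $n$ the maximum must be $M_R(p)$. Allowing also for those $p$ with $M_P(p)<1$, we have $M_P^2\le1+9e^{-cn}M_R^2$ everywhere. By (3),

$$\|P\|^2\le D+9De^{-cn}\|R\|^2.$$

Since $\|P\|^2\ge r^n$ and $D$ is polynomial in $n$, this proves (iii). □

PROOF OF THEOREM 1. Choose $r$ with $\limsup N^{1/n}<r<\rho$, and take $\varepsilon,P,R$ from Lemma 3. Let $\lambda$ be the least positive value of $Nf(x)$ among cells with $\varepsilon n\le x_0\le(1-\varepsilon)n$. Each such cell has two coordinates at least $\varepsilon n/d$. Lemma 2 therefore covers any subsequence on which $\lambda$ is bounded, and we may assume that $\lambda\to\infty$.

Put $s_n=\|R\|/\sqrt N$. For large $n$ we have $\|P\|/\sqrt N\ge1$, so $s_n\to\infty$ and

$$E|\hat L(P)|\le1+\|P\|/\sqrt N=o(s_n).$$

The variable $\hat L(R)$ has mean in $[-1,1]$ and variance asymptotic to $s_n^2$. It is a sum of $N$ independent terms, each bounded by $s_n/\sqrt\lambda$, because $b_R(x)^2f(x)\le\|R\|^2$. By Lindeberg's theorem, $\hat L(R)/s_n$ is asymptotically standard normal.

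If $\hat f\in\mathrm{co}B_n$, then $|\hat L(R)|\le\hat L(P)$, by (2). The probability of this inequality tends to zero. □

**4. Above the threshold: the nonidentifiable case.** For regular mixing distributions the constant in Theorem 1 is exact.

THEOREM 2. *If $G$ is regular and $\rho<\infty$, then $1-\Pi(n,N)\le\rho^ne^{o(n)}/N$. In particular, $\Pi(n,N)\to1$ if $\liminf N^{1/n}>\rho$.*

PROOF. Let $\chi^2=\sum_{f(x)>0}(\hat f(x)-f(x))^2/f(x)$, so that $E\chi^2\le D/N$. For every $P\in H_n$ which is nonnegative on $\Delta$, (3) and (4) give

$$|\hat L(P)-L(P)|\le\chi\|P\|\le\chi\sqrt D\,\rho^{n/2}\max_S|P|\le\chi\rho^{n/2}e^{o(n)}L(P).$$

Outside an event of probability at most $\rho^ne^{o(n)}/N$, we thus have $\hat L(P)\ge L(P)/2$ for all such $P$. Now apply (2). □

When $d=1$ and $S$ is infinite, $L(P)>0$ for every nonzero $P\ge0$. The proof then places $\hat f$ in the interior of the model space, where the maximum likelihood estimate is not unique.

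**5. The limit law.** We now take $d=1$ and examine the transition itself. Put $(q_+,q_-)=(1,p(1-p))$ for even $n$, and $(q_+,q_-)=(p,1-p)$ for odd $n$. Let $\mathcal Q_\pm$ consist of the polynomials $q_\pm Q^2$ of degree at most $n$, with $Q$ real.

The classical criterion for the moment space [3] says that $\hat f\in\mathrm{co}B_n$ exactly when $\hat L\ge0$ on $\mathcal Q_+\cup\mathcal Q_-$. Interior points correspond to strict inequality for all nonzero members. Define

$$N_\pm=\max\{\|P\|^2:\ P\in\mathcal Q_\pm,\ L(P)=1\}.$$

THEOREM 3. *Let $d=1$ and $S=[a,b]$ with $a<b$, and suppose that $G'>0$ almost everywhere on $S$. Then $N_\pm^{1/n}\to\rho$, and $N_+/N_-$ is bounded away from zero and infinity. For any $N\to\infty$,*

$$\Pi(n,N)=\Phi\left(\sqrt{N/N_+}\right)+\Phi\left(\sqrt{N/N_-}\right)-1+o(1).$$

*The probability that $\hat f$ is interior to $\mathrm{co}B_n$ satisfies the same formula.*

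PROOF. For either sign, let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials of $q_\pm\,dG$. Define $m$ by $2m+\deg q_\pm=n$, and put $P_\pm=q_\pm\varphi_m^2$. This polynomial has $n$ zeros in $[0,1]$, and $L(P_\pm)=1$.

The ratio $a_m$ of the leading coefficient of $\varphi_{m-1}$ to that of $\varphi_m$ lies in $(0,1]$. Since $G'>0$ almost everywhere on $S$, Rakhmanov's theorem [10] gives $a_m\to(b-a)/4$. Fix a disc $U$ on the Riemann sphere, centered at the point $z^*$ of Proposition 1, whose closure misses $[0,1]$.

*Step 1: ratios of orthonormal polynomials.* Let $t_l$ and $\lambda_l$ be the nodes and weights of the $m$-point Gauss rule for $q_\pm dG$. Partial fractions and the Christoffel–Darboux formula give

$$\frac{\varphi_i(z)}{\varphi_m(z)}=a_m\sum_l\frac{\lambda_l\varphi_i(t_l)\varphi_{m-1}(t_l)}{z-t_l},\qquad i<m.\tag{7}$$

By orthogonality, we may subtract from $1/(z-t)$ any polynomial in $t$ of degree less than $m-1-i$ without changing the sum. Polynomial approximation to $1/(z-t)$ on $[0,1]$ converges geometrically, uniformly for $z\in U$. The Cauchy–Schwarz inequality therefore gives, for some $\theta<1$,

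$$|\varphi_i/\varphi_m|\le C\theta^{m-i}\quad\text{on }U,\qquad 0\le i\le m.\tag{8}$$

This is the argument of Demko, Moss and Smith [1].

Let $\xi$ be the real vector with entries $(\varphi_i/\varphi_m)(z^*)$, so that $1\le|\xi|\le C$. The Chebyshev polynomial $T$ of degree $m$ for $[a,b]$ equals $\sum y_i\varphi_i$ with $|y|\le1$. Hence $|T/\varphi_m|\le C$ at $z^*$. Regarded as forms, $|T(w^*)|\ge c\rho^{m/2}$ and $q_\pm(w^*)\ne0$, so $|P_\pm(w^*)|\ge c\rho^{n/2}$. Lemma 1, together with (4) and (5), now gives

$$\|P_\pm\|^2=\rho^ne^{o(n)}.\tag{9}$$

*Step 2: localization at $z^*$.* We claim that there is a sequence $\varepsilon_n\to0$ with the following property. Suppose that $F\in H_n$, that $\int|F|\,dG\le n$, and that $|F/P_\pm|\le B\le n$ on $U$. Then, with $\kappa=(F/P_\pm)(z^*)$,

$$\|F-\kappa P_\pm\|\le(\varepsilon_nB+n^{-2})\|P_\pm\|.\tag{10}$$

Fix $t\in(0,1)$. By Schwarz's lemma there is a smaller open disc $U_t$ about $z^*$, independent of $F$ and $n$, on which $|F/P_\pm-\kappa|\le2tB$. By Proposition 1(iii) and compactness, $e^{2V(w)}\le\rho_t<\rho$ for all nonzero $w\in\Omega$ with $z(w)\notin U_t$.

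Split the integral in (3) according to whether $z(w)\in U_t$, and use (4) and (5) on the part where it is not. This gives

$$\|F-\kappa P_\pm\|^2\le4t^2B^2\|P_\pm\|^2+\rho_t^ne^{o(n)},$$

uniformly in $F$. In view of (9), letting $t$ decrease slowly proves (10) for large $n$.

The same gap controls the smallest cell. The polynomial $F(p)=h_p(x)/f(x)$ has $\int|F|\,dG=1$ and $\|F\|^2=1/f(x)$. As a form it is a monomial, so $|F(u,v)|=F(|u|,|v|)$. Since $z(|u|,|v|)\in[0,1]$, it follows from (3)–(5) that

$$\max_x1/f(x)\le\bar\rho^{\,n}\quad\text{for some }\bar\rho<\rho\text{ and all large }n.\tag{11}$$

*Step 3: the error matrices have asymptotic rank one.* Apply (10) to $F=q_\pm\varphi_i\varphi_j$, with $B=C\theta^{2m-i-j}$ from (8). Summing squares,

$$\sum_{i,j\le m}\|q_\pm\varphi_i\varphi_j-\xi_i\xi_jP_\pm\|^2=o(\|P_\pm\|^2).\tag{12}$$

Consequently, uniformly for $|y|\le1$,

$$\Big\|q_\pm\Big(\sum_i y_i\varphi_i\Big)^2-(y\cdot\xi)^2P_\pm\Big\|=o(\|P_\pm\|).\tag{13}$$

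In particular $N_\pm\sim|\xi|^4\|P_\pm\|^2$, and so $N_\pm^{1/n}\to\rho$.

Put $Z_\pm=\sqrt N(\hat L(P_\pm)-1)/\|P_\pm\|$. By (12), the two matrices whose positivity decides the fit satisfy

$$\big[\hat L(q_\pm\varphi_i\varphi_j)\big]_{i,j\le m}=I+\sqrt{\frac{N_\pm}N}\left(Z_\pm\frac{\xi\xi^{\mathsf T}}{|\xi|^2}+o_P(1)\right),\tag{14}$$

where the remainder is measured in the Hilbert–Schmidt norm.

*Step 4: the two errors are opposite.* The polynomial $F_\pm=p(1-p)q_\pm\varphi_{m-1}^2$ belongs to $\mathcal Q_\mp$, and $L(F_\pm)\le1$. By (7),

$$\frac{F_\pm}{P_\pm}=a_m^2\,z(1-z)\left(\sum_l\frac{\lambda_l\varphi_{m-1}(t_l)^2}{z-t_l}\right)^2,$$

where the numerators in the sum are nonnegative and add to 1. This function is uniformly bounded on $U$. Its value at $z^*$ is at most $-c$, because $z^*$ is real or infinite, lies outside $[0,1]$, and $a_m$ is bounded below. By (10),

$$\|F_\pm+\kappa_\pm P_\pm\|=o(\|P_\pm\|),\qquad c\le\kappa_\pm\le C.$$

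Hence $N_\mp\ge\|F_\pm\|^2\ge cN_\pm$. So $N_+\asymp N_-$ and $\|P_+\|\asymp\|P_-\|$.

By (13), $F_+$ is also within $o(\|P_-\|)$ of a nonnegative multiple of $P_-$. It follows that

$$\big\|P_+/\|P_+\|+P_-/\|P_-\|\big\|\to0,$$

and therefore $Z_-=-Z_++o_P(1)$.

*Step 5: conclusion.* We may assume that $N/N_\pm\to t_\pm$. By Step 4, these limits are both zero, both infinite, or both finite and positive.

If $N\min_xf(x)$ is bounded, then (11) shows that $t_\pm=0$ and that Theorem 1 applies. Otherwise we may assume that $N\min_xf(x)\to\infty$. As in the proof of Theorem 1, $Z_+$ then converges in law to a standard normal variable $Z$.

If $t_\pm=0$, the necessary conditions $\hat L(P_\pm)\ge0$ force $|Z_+|\le o_P(1)$, so $\Pi\to0$. If $t_\pm=\infty$, both matrices in (14) are $I+o_P(1)$, so they are positive definite with probability tending to one.

In the remaining case, their least eigenvalues converge jointly in law to $1+\min(0,\pm Z)/\sqrt{t_\pm}$. The probability that both are nonnegative, and the probability that both are positive, tend to $\Pr(-\sqrt{t_+}<Z<\sqrt{t_-})$. □

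With full support and a little more regularity, the two critical sizes coincide asymptotically and can be written down.

COROLLARY. *Let $G$ have a density $G'$ on $[0,1]$ which is continuous and positive at $1/2$, and suppose that*

$$\Gamma=\exp\int_0^1\frac{\log G'(p)}{\pi\sqrt{p(1-p)}}\,dp>0.$$

*Then, for any $N\to\infty$,*

$$\Pi(n,N)=2\Phi\left(\sqrt{N/N^*}\right)-1+o(1),\qquad N^*=\frac{G'(1/2)}{\Gamma^2}\,\frac{4^{n+1}}{\pi^{3/2}\sqrt n}.$$

PROOF. Here $z^*=\infty$, so $\xi=(0,\dots,0,1)$ and $N_\pm\sim\|P_\pm\|^2$. We compare $P_\pm$ with the Legendre polynomial

$$\Lambda(p)=\sum_{x=0}^n(-1)^{n-x}\binom nx^2p^x(1-p)^{n-x}.$$

It is bounded by 1 on $[0,1]$, has leading coefficient $\binom{2n}n$, and satisfies $|b_\Lambda(x)|=\binom nx$.

The number $(n+1)f(x)$ is the mean of $G'$ under the beta$(x+1,n-x+1)$ distribution. It therefore tends to $G'(1/2)$ uniformly for $|x/n-1/2|\le n^{-1/4}$. The other cells make a negligible contribution to $\|\Lambda\|^2$, and so

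$$n\|\Lambda\|^2\sim\binom{2n}nG'(1/2).$$

We apply Szegő's theorem ([15], Theorems 12.1.2 and 12.7.1). For a weight whose logarithm is integrable against the arcsine law, it states that $\varphi_m/\psi^m$ converges uniformly near infinity to a function without zeros. Here $\psi$ maps the complement of $[0,1]$ conformally onto the exterior of the unit disc. For the weight $q_\pm G'$, it gives $2\cdot4^n/(\pi\Gamma)$ as the asymptotic value of the squared leading coefficient of $\varphi_m$.

Since $\sqrt{2n+1}\,\Lambda$ is orthonormal for Lebesgue measure, $\sqrt n\,\Lambda/P_\pm$ is uniformly bounded on $U$. Its modulus at infinity tends to $\sqrt\pi\,\Gamma/2$. By (10),

$$\|P_\pm\|^2\sim\frac{4n\|\Lambda\|^2}{\pi\Gamma^2}\sim N^*.\qquad\square$$

**6. Numerical examples.** The first example concerns the limit law, and the second the effect of the support.

EXAMPLE 1. For the beta$(\alpha,\beta)$ distribution, $G'(1/2)/\Gamma^2=8^{\alpha+\beta-2}B(\alpha,\beta)$. In the uniform case $N^*\approx0.718\cdot4^n/\sqrt n$.

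Wood's simulation used equal weights on 101 equally spaced points. Table 1 treats this as an approximation to the uniform distribution. No constant has been fitted. The largest discrepancy is below 0.08, although at these small values of $n$ the formula overstates the small probabilities considerably in relative terms.

TABLE 1
*The limit law against simulated proportions from* [19], *Table* 3

| $n$ | $N^*$ | $N$ | Limit law | Simulation |
|---|---|---|---|---|
| 2 | 8.1 | 50 | 0.987 | 0.984 |
| 5 | 329 | 100 | 0.419 | 0.382 |
| 5 | 329 | 500 | 0.782 | 0.849 |
| 5 | 329 | 1000 | 0.919 | 0.953 |
| 10 | $2.4\times10^5$ | 1000 | 0.052 | 0.003 |
| 10 | $2.4\times10^5$ | 5000 | 0.115 | 0.039 |
| 15 | $2.0\times10^8$ | 10000 | 0.006 | 0.000 |

EXAMPLE 2. For $S=[a,b]$ the function to be maximized in Proposition 1 is

$$e^{2V(\alpha,-\beta)}=\frac{\left(\sqrt{(1-a)\alpha+a\beta}+\sqrt{(1-b)\alpha+b\beta}\right)^4}{(b-a)^2}.$$

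This gives $\rho=4$ for $[0,1]$, $\rho=16$ for $[1/4,3/4]$ and $\rho\approx19.6$ for $[0,1/2]$. So the position of the support matters as well as its length. A finite support which meets $(0,1)$ has $\rho=\infty$.

For comparison, the two data sets of Lord discussed in [19] have $(n,N)=(15,3135)$ and $(20,21310)$. Their values of $N^{1/n}$ are 1.71 and 1.65, far below the lower bound 4 of Proposition 1.

**7. What do extra categories cost?** With full support, $\rho=4$ for every $d$. The number of categories shows itself only in the factor multiplying $4^n$. Let $\nu$ be the Jeffreys distribution, Dirichlet$(\frac12,\dots,\frac12)$, and put $N_d=4^nn^{d-3/2}$.

THEOREM 4. *Let $d\ge2$, and let $G$ have a density with respect to $\nu$ which is bounded away from zero and infinity. There is a constant $K$ such that $\Pi(n,N)\to1$ if $N\ge KN_d\log n$, and $\Pi(n,N)\to0$ if $N\to\infty$ and $N\le N_d/(K\log n)$.*

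PROOF. By Theorem 1 we may assume that $N\ge3^n$. Let $e_{ki}$ be orthonormal polynomials of exact degree $k$ for $\nu$. There are $\binom{k+d-1}{d-1}$ of each degree. Under $p_i=y_i^2$ they become orthonormal spherical harmonics of degree $2k$. The addition formula therefore gives $\sum_ie_{ki}(p)^2\le Cn^{d-1}$ for $k\le n$.

We recall the canonical correlations of the Dirichlet–multinomial model (see [2]). For $G=\nu$, consider the operator $\mathcal U:b_P\mapsto P$ from $L^2(f)$ to $L^2(\nu)$. Its adjoint is posterior expectation. Hence $\mathcal{UU}^*$ multiplies a monomial of degree $k$, up to terms of lower degree, by

$$\lambda_k=\prod_{j=0}^{k-1}\frac{n-j}{n+j+(d+1)/2}.$$

Being self-adjoint, it has the $e_{ki}$ as eigenfunctions. For $G$ as in the theorem, it follows that

$$\Big\|\sum a_{ki}e_{ki}\Big\|^2\asymp\sum a_{ki}^2/\lambda_k.\tag{15}$$

The $\lambda_k$ decrease and $\lambda_n/\lambda_{n-1}\le1/(2n)$, so $\sum_k1/\lambda_k\asymp1/\lambda_n\asymp4^n/\sqrt n$. Stirling's formula also gives $f(x)\ge cn^{-d}$ for every cell.

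Define

$$\eta=\sum_{k\le n}\sum_i(\hat L-L)(e_{ki})\,e_{ki}.$$

Then $(\hat L-L)(P)=\int P\eta\,d\nu$ for all $P\in H_n$, and $\int\eta\,d\nu=0$. Put $s=N_d/N$.

By (15), $\eta(p)$ is an average of $N$ independent centered variables with variance at most $CN_d$ and modulus at most $C(n^dN_d)^{1/2}$. By Markov's inequality for derivatives, $\max_\Delta|\eta|$ is at most twice the maximum over a grid with polynomially many points. Bernstein's probability inequality now shows that, with probability tending to one,

$$\max_\Delta|\eta|\le C\sqrt{s\log n}.\tag{16}$$

If $s\log n$ is small enough, $G+\eta\nu$ is then a probability measure whose mixture is $\hat f$. This proves the first assertion.

For the second, let $Y$ be the vector of coefficients of $\eta$ of degree $n$. It is an average of $N$ independent centered vectors, of dimension $\asymp n^{d-1}$ and squared length at most $n^C/\lambda_n$. By (15), all eigenvalues of their covariance matrix $\Sigma$ are of order $1/\lambda_n$. Thus $E|Y|^2\asymp s$ and, since $d\ge2$,

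$$\operatorname{Var}|Y|^2\le\frac{2\operatorname{tr}\Sigma^2}{N^2}+\frac{n^{2C}}{\lambda_n^2N^3}=o(s^2).$$

So $\int\eta^2d\nu\ge cs$ with probability tending to one. The polynomial $P=\max_\Delta|\eta|-\eta$ is nonnegative on $\Delta$, and by (16),

$$\hat L(P)=L(P)-\int\eta^2d\nu\le2C\sqrt{s\log n}-cs.$$

This is negative when $s/\log n$ is large enough, and (2) completes the proof. □

**8. Summary and discussion.** Wood argued that sampling variation usually keeps the histogram out of the model space, and so keeps the estimate of a binomial mixing distribution unique. Theorem 1 confirms this for every fixed $G$ not carried by $\{0,1\}$, whenever $N\to\infty$ with $\limsup N^{1/n}<4$, and more generally up to the rate $\rho$. For regular $G$ that rate is exact. Under the conditions of Theorem 3, the event of an exact fit reduces asymptotically to a single normal variable falling in an interval.

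Some questions remain open. For irregular $G$ we have only the lower bound. When the support has gaps, the convexity argument which makes $z^*$ unique is unavailable, and we have not determined the limit law. With three or more categories our theorems concern exact fit only, since a boundary point of the model space need not have a unique mixing distribution. We also do not know whether the logarithms in Theorem 4 can be removed.
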